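# Active Reward Learning with Fewer Episodes, and the Price of Exploring First

Claude

*Autonomous unpublished manuscript*

## Abstract

In the human-in-the-loop framework of Kong and Yang, an agent explores without rewards, asks a teacher a few noisy binary questions, and then outputs an $\varepsilon$-optimal policy. We improve both episode bounds of their main theorem at no extra cost in queries.

For $d$-dimensional linear MDPs with horizon $H$, our bound has leading term $\tilde O(d^2H^{7/2}/\varepsilon^2)$. It needs no sign condition on the features and does not depend on the number of actions. The best previous rate was $\tilde O(d^2H^4/\varepsilon^2)$, even for a linear reward revealed exactly after exploration. We also prove that $\Omega(d^2H^{13/4}/\varepsilon^2)$ episodes are necessary, so exploring before the task is known is polynomially harder than learning a known task.

For tabular MDPs we obtain the minimax rate $\tilde O(SAH^3/\varepsilon^2)$ for every $\varepsilon\le1$. This removes the burn-in term from reward-agnostic exploration. Finally, we show that the query bound of Kong and Yang is optimal up to logarithmic factors.

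## 1 Introduction

A reinforcement learning (RL) agent needs a reward function, and often the only reliable source of one is a person whose time is scarce. Kong and Yang (2022) proposed a two-phase framework for this situation. The agent first explores with no reward signal. It then shows a teacher a few state-action pairs, receives noisy answers of "good" or "bad", and plans without returning to the environment. One exploration phase can therefore serve many tasks.

Their main theorem uses $\tilde O(Hd_R^2/\Delta^2)$ queries, where $d_R$ measures the complexity of the teacher's model and $\Delta$ is the noise margin. Its episode bounds are large, and in the linear case it requires non-negative features. We ask how many episodes the framework needs, whether postponing the task has an inherent cost, and whether fewer queries would do.

The table summarizes the episode bounds, with logarithmic factors omitted.

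| | Linear MDP | Tabular MDP |
|---|---|---|
| Kong and Yang (2022) | $A^2d^5d_R^3H^4/\varepsilon^2$ | $SAH^4/\varepsilon^2+S^2AH^3/\varepsilon$ |
| Best known, reward revealed after exploration | $d^2H^4/\varepsilon^2$ (Hu et al., 2023) | $SAH^3/\varepsilon^2+S^2AH^4/\varepsilon$ (Ridel and Cohen, 2026) |
| **Theorem 2** | $d^2H^{7/2}/\varepsilon^2+(d^4H^3+dHd_R)/\varepsilon$ | $SAH^3/\varepsilon^2$ |
| Lower bound | $d^2H^{13/4}/\varepsilon^2$ (**Theorem 3**) | $SAH^3/\varepsilon^2$ (Domingues et al., 2021) |

Our contributions are the following.

1. For linear MDPs we lower the horizon exponent from $4$ to $7/2$, with optimal dependence on $d$ in the leading term. The reward may be non-linear, and its complexity enters only a lower-order term.
2. We raise the lower bound on this exponent from $3$ to $13/4$. Exponent $3$ is attainable when the reward is known in advance, so the two problems are separated.
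3. For tabular MDPs we attain the minimax rate for all $\varepsilon\le1$, knowing nothing about the reward during exploration.
4. We prove that $\Omega(Hd_R^2/\Delta^2)$ queries can be necessary, even when they are chosen adaptively.

### 1.1 Related Work

**Unsupervised Exploration in Linear MDPs.** Reward-free exploration was formalized by Jin et al. (2020a). For linear MDPs (Jin et al., 2020b) with linear rewards, the rate went from $d^3H^6/\varepsilon^2$ (Wang et al., 2020) to $d^2H^5/\varepsilon^2$ (Wagenmaker et al., 2022) and then to $d^2H^4/\varepsilon^2$ (Hu et al., 2023). The last paper also gives an $\Omega(d^2H^3/\varepsilon^2)$ lower bound. With a known reward, $\tilde O(d^2H^3/\varepsilon^2)$ episodes suffice for small $\varepsilon$ (He et al., 2023; Agarwal et al., 2023).

**Unsupervised Exploration in Tabular MDPs.** Handling all rewards at once takes $\tilde O(S^2AH^3/\varepsilon^2)$ episodes (Ménard et al., 2021). For a fixed unknown reward, Zhang et al. (2020) obtained $\tilde O(SAH^5/\varepsilon^2)$ by Q-learning. Li et al. (2024) reached the optimal leading term, and Ridel and Cohen (2026) reduced the burn-in. Chen and Zhang (2026) have no burn-in, but their algorithm is given $M$ candidate rewards before exploring and pays a factor $\log M$. In our setting $\log M$ would grow with the dimension of the reward class.

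Our tabular method borrows several tools: $1/n$ exploration bonuses (Ménard et al., 2021), the step size of Jin et al. (2018), pessimistic planning (Li et al., 2024), and replay of the exploration policies (Chen and Zhang, 2026). The way we absorb variance terms follows the quasi-optimism analysis of Lee and Oh (2025).

**Weighted Regression.** Weighting samples by their uncertainty appears in He et al. (2022) and Zhou and Gu (2022). Zhao et al. (2023) use it to adapt to unknown variances. Our weights are an online form of $\ell_1$ Lewis weights (see Woodruff and Yasuda, 2023), and our concentration argument is that of Pinelis (1994).

**Active Learning.** Query bounds that do not grow with $1/\varepsilon$ are also known for classification (Zhu and Nowak, 2022) and dueling bandits (Ji et al., 2024). Our query procedure is a simple variant of Kong and Yang's, and we claim no improvement in its rate.

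## 2 Preliminaries

### 2.1 Episodic Markov Decision Process

An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, transitions $P_h$, rewards $r_h:\mathcal S\times\mathcal A\to\{0,1\}$, and a fixed initial state $s_1$. We write $A=|\mathcal A|$ and, in the tabular case, $S=|\mathcal S|$. A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$, with value functions $V_h^\pi$. An optimal policy $\pi^*$ has values $V_h^*$. A policy is $\varepsilon$-optimal if $V_1^*(s_1)-V_1^\pi(s_1)\le\varepsilon$.

**Additional Notations.** We write $z=(s,a)$, and $z_h^k=(s_h^k,a_h^k)$ for the pair at stage $h$ of episode $k$. The mean and variance of $g(s')$ under $s'\sim P_h(\cdot|z)$ are $P_hg(z)$ and $\mathbb V_hg(z)$. The expectation $\mathbb E_\pi$ is over a fresh trajectory of $\pi$, with the collected data held fixed.

Clipping to an interval $I$ is denoted by $\Pi_I$. We set $\|x\|_M^2=x^\top Mx$ and $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. The symbol $\lesssim$ hides absolute constants. For $K$ episodes and failure probability $\delta$, let $\iota=\log(20dHK/\delta)$, with $SA$ in place of $d$ in the tabular case. All value functions vanish at stage $H+1$.

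## 3 Technical Overview

### 3.1 Phase 1: Unsupervised Exploration

Both of our exploration algorithms maintain non-negative uncertainty functions $b=(b_h)$ that decrease over time. They drive down the clipped optimal value
$$W_h[b](s)=\max_a\min\{1,\ b_h(s,a)+P_hW_{h+1}[b](s,a)\}$$
at the rate $1/K$. When $W_1[b](s_1)$ is small, every policy accumulates little uncertainty and rarely leaves the explored region.

The usual way to save factors of $H$ in a linear MDP is to weight samples by the variance of $V^*$, which is unavailable before the task is known. We use weights that depend only on the features. The resulting error still scales with the total variance of whichever function is regressed later.

In the tabular case, the extra factor $S$ in earlier burn-in terms comes from estimating whole transition distributions. We explore by Q-learning instead. Its targets are fixed before each transition is drawn, so no union bound over value functions is needed.

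### 3.2 Phase 2: Active Reward Learning

The feedback model is that of Kong and Yang. A query $(h,z)$ returns an independent Bernoulli answer with mean $f_h^*(z)$, and the true reward is $r_h(z)=\mathbf 1\{f_h^*(z)>1/2\}$. The task is fixed independently of the exploration data. As in their work, we query only at states that were visited.

## 4 Pool-Based Active Reward Learning

A class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$ and a margin $\Delta>0$ are known. We keep the two assumptions of Kong and Yang.

**Assumption 1 (Realizability).** $f_h^*\in\mathcal F$ for all $h$.

**Assumption 2 (Bounded Noise).** $|f_h^*(z)-1/2|>\Delta$ for all $h$ and $z$.

**Definition 1.** A pair $z$ is *dependent* on a list $\mathcal Z$ if all $f,f'\in\mathcal F$ with $\|f-f'\|_{\mathcal Z}\le\Delta$ satisfy $|f(z)-f'(z)|\le\Delta$. Otherwise it is *independent* of $\mathcal Z$. Let $d_R$ be the largest length of a list in which each element is independent of its predecessors.

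Thus $d_R$ is at most the $\Delta$-eluder dimension of $\mathcal F$ (Russo and Van Roy, 2013). Kong and Yang use the larger of the eluder dimension and a covering dimension, each with its logarithmic dependence on the scale divided out.

### 4.1 Algorithm

Fix a stage and drop the index $h$.

**Algorithm 1** (input: an ordered pool and a failure probability $\delta$).

1. Start with $\mathcal Z$ empty. Scan the pool and append each point that is independent of the current $\mathcal Z$.
2. Query each $z\in\mathcal Z$ exactly $n=\lceil8(2d_R+\log(1/\delta))/\Delta^2\rceil$ times. Let $\bar y(z)$ be the mean answer.
3. Choose $\hat f\in\mathcal F$ with $\|\hat f-\bar y\|_{\mathcal Z}\le\Delta/2$, or any $\hat f$ if there is none. Return $\hat r=\mathbf 1\{\hat f>1/2\}$.

### 4.2 Theoretical Guarantee

**Theorem 1.** *Algorithm 1 makes $O(d_R(d_R+\log(1/\delta))/\Delta^2)$ queries, in one batch. With probability at least $1-\delta$, we have $\hat r(z)=r(z)$ for every $z\in\mathcal S\times\mathcal A$ that is dependent on the final list $\mathcal Z$. This includes the whole pool.*

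## 5 Online RL with Active Reward Learning

### 5.1 Linear MDP with Arbitrary Features

We use the standard model and normalization, with no condition on signs.

**Assumption 3 (Linear MDP).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ and unknown maps $\mu_h:\mathcal S\to\mathbb R^d$ such that $P_h(s'|z)=\langle\phi(z),\mu_h(s')\rangle$. For bounded $g$, the vector $\theta_h[g]=\sum_{s'}\mu_h(s')g(s')$ satisfies $\|\theta_h[g]\|_2\le\sqrt d\,\|g\|_\infty$.

### 5.2 Exploration Phase

**Linear case.** Write $\phi_h^k=\phi(z_h^k)$. Starting from $M_h^1=I/d$ and $\Lambda_h^1=I$, define
$$w_h^k(z)=\|\phi(z)\|_{(M_h^k)^{-1}},\qquad M_h^{k+1}=M_h^k+\frac{\phi_h^k(\phi_h^k)^\top}{w_h^k(z_h^k)},$$
$$u_h^k(z)=\|\phi(z)\|^2_{(\Lambda_h^k)^{-1}},\qquad \Lambda_h^{k+1}=\Lambda_h^k+\phi_h^k(\phi_h^k)^\top.$$
The features are non-zero because transition probabilities sum to one, so $w_h^k>0$. The weighted and ordinary ridge estimates of $\theta_h[g]$ are
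$$\hat\theta_h^k[g]=(M_h^k)^{-1}\sum_{j<k}\frac{\phi_h^j\,g(s_{h+1}^j)}{w_h^j(z_h^j)},\qquad \tilde\theta_h^k[g]=(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^j\,g(s_{h+1}^j).$$

**Algorithm 2** (linear exploration). Let $\beta=C_0d^3H\iota^2$ for a large absolute constant $C_0$, and let $b_h^k=\beta(w_h^k+u_h^k)$. In episode $k=1,\dots,K$, compute for $h=H,\dots,1$
$$U_h^k(s)=\max_a\Pi_{[0,1]}\big[\phi(s,a)^\top\hat\theta_h^k[U_{h+1}^k]+2b_h^k(s,a)\big],$$
and execute a policy $\pi^k$ that attains these maxima.

**Tabular case.** Let $n_h^k(z)$ count the visits to $z$ at stage $h$ before episode $k$.

**Algorithm 3** (tabular exploration). Let $\beta=36H\iota$, $b_h^k=\beta/(n_h^k+1)$ and $\bar Q_h^1=0$.

1. In episode $k=1,\dots,K$, execute a policy $\pi^k$ that attains the maxima in
$$U_h^k(s)=\max_a\min\{2,\ \bar Q_h^k(s,a)+4b_h^k(s,a)\}.$$
Then update only the visited entries. With $t=n_h^k(z_h^k)+1$ and $\alpha_t=\frac{H+1}{H+t}$, set
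$$\bar Q_h^{k+1}(z_h^k)=(1-\alpha_t)\bar Q_h^k(z_h^k)+\alpha_tU_{h+1}^k(s_{h+1}^k).$$
2. *Replay:* execute each of $\pi^1,\dots,\pi^K$ once more.

From now on, omitting the superscript $k$ from any of these statistics means $k=K+1$.

### 5.3 Reward Learning & Planning Phase

For each $h$, run Algorithm 1 with failure probability $\delta/(2H)$ on the pool $\{(s_h^k,a):k\le K,\ a\in\mathcal A\}$, ordered by $k$. Call the result $\hat r_h$. Both planners run backwards in $h$, set $V_h(s)=\max_aQ_h(s,a)$, and return the greedy policy $\hat\pi$.

**Algorithm 4** (linear planning). Define the residual
$$R_h[V]=\sum_{k\le K}\big(V(s_{h+1}^k)-\langle\phi_h^k,\tilde\theta_h[V]\rangle\big)^2.$$
Call stage $h$ *noisy* if $R_h[V_{h+1}]>KH^{3/2}$. Let $\bar\theta_h=\tilde\theta_h[V_{h+1}]$ at noisy stages and $\bar\theta_h=\hat\theta_h[V_{h+1}]$ at all others. Set $Q_h=\hat r_h+\Pi_{[0,H-h]}[\phi^\top\bar\theta_h]$.

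**Algorithm 5** (tabular planning). Let $m_h(z)=\lfloor n_h(z)/8\rfloor$ if $n_h(z)\ge12\iota$, and $m_h(z)=0$ otherwise. Let $\hat P_h(\cdot|z)$ be the empirical law of the first $m_h(z)$ replay transitions from $(h,z)$. If there are too few such transitions, return any policy. With $\eta=\varepsilon/(12H^2)$ and $\Gamma_h=\iota/(\eta m_h)$, set
$$Q_h=\max\{0,\ \hat r_h+\hat P_hV_{h+1}-\Gamma_h\}$$
where $m_h>0$, and $Q_h=0$ elsewhere.

### 5.4 Theoretical Guarantee

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon,\delta\in(0,1]$, and let $C_1$ be a large absolute constant. In each of the following cases, $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.*

*(i) Under Assumption 3, Algorithms 2 and 4 are run with*
$$K\ge C_1\left(\frac{d^2H^{7/2}\iota^3}{\varepsilon^2}+\frac{d^4H^3\iota^3+dHd_R\,\iota}{\varepsilon}\right).$$

*(ii) In a tabular MDP, Algorithms 3 and 5, which use $2K$ episodes, are run with*
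$$K\ge C_1\frac{SAH^3\iota^2}{\varepsilon^2}.$$

*In both cases the number of queries is $O(Hd_R(d_R+\log(2H/\delta))/\Delta^2)$.*

**Remark 1.** Exploration never uses the task. Replacing $\delta$ by $\delta/N$ therefore covers any $N$ fixed tasks with one dataset. We do not claim a guarantee for all rewards simultaneously.

**Remark 2.** If a fixed reward with values in $[0,1]$ is simply revealed after exploration, the same proofs apply with $\hat r=r$ and without the $d_R$ term. This is the setting of reward-agnostic exploration. Bound (i) then improves on $d^2H^4/\varepsilon^2$ once $\varepsilon\ll\sqrt H/d^2$. The improvement over Kong and Yang holds for all $\varepsilon\le1$.

**Proof Sketch.** In the linear case, exploration makes the expected sum of $w_h+u_h$ in the explored region $\tilde O(dH/K)$, for every policy. At a stage that is not noisy, the weighted estimate has error $\tilde O(w_hH^{3/4}\sqrt K)$. At a noisy stage, the ordinary estimate has error $\tilde O(H\sqrt{du_h})$. The law of total variance allows only $O(\sqrt H)$ noisy stages. Each group of stages therefore contributes $\tilde O(dH^{7/4}/\sqrt K)$.

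In the tabular case, the expected sum of $1/(n_h+1)$ in the explored region is $\tilde O(SAH/K)$. The planner loses $O(\eta H^2)$ to variance and $\tilde O(SAH/(\eta K))$ to its penalty. The full proof is in Appendix B.

## 6 Lower Bounds

### 6.1 Episodes

**Theorem 3.** *Let $H\ge2^{18}$, $d\ge8\sqrt H$ and $0<\varepsilon\le H/256$. There are a family of MDPs satisfying Assumption 3, with a common $\phi$ and non-negative $\phi$ and $\mu_h$, and a list of at most $\sqrt H$ binary rewards, each linear in $\phi$, with the following property.*

*Suppose an algorithm knows the family and the list, explores for $K$ episodes, and is then told which reward is its task. If it returns an $\varepsilon$-optimal policy with probability at least $3/4$ for every MDP in the family and every reward in the list, then*
$$K=\Omega\big(d^2H^{13/4}/\varepsilon^2\big).$$

The bound thus holds in the non-negative model of Kong and Yang, with unlimited queries. It also holds for ordinary reward-free exploration.

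**Proof Sketch.** Tasks are lines of an affine plane of order $q\approx H^{1/4}$, and stages are its points. In each round the agent follows one line, and at each point of that line it may draw a ticket for any line through the point. For task $j$ it is best to follow line $j$. However, a single point of any other line produces $j$-tickets $q/8$ times as often as a single point of line $j$. This background noise makes samples collected for other tasks less informative about $j$ by a factor of order $q$.

### 6.2 Queries

**Theorem 4.** *Let $p$ be a sufficiently large integer, $H\ge1$ and $\Delta\le1/40$. There are a one-state MDP and a class $\mathcal F$ with $d_R=O(p)$, all of whose members satisfy Assumption 2, with the following property. An algorithm that makes at most $n$ adaptive queries and returns an $H/2$-optimal policy with probability at least $3/4$, for all $f_1^*,\dots,f_H^*\in\mathcal F$, has $n=\Omega(Hp^2/\Delta^2)$.*

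## 7 Conclusions and Discussions

In tabular MDPs, postponing the task costs only logarithmic factors in episodes when $\varepsilon\le1$. In linear MDPs with $d\gtrsim\sqrt H$ and small $\varepsilon$, it costs a factor between $H^{1/4}$ and $H^{1/2}$, up to logarithms. We have not determined the exact exponent. We also do not know whether the term $d^4H^3/\varepsilon$ can be removed, or whether the separation persists for constant $d$ or for small action sets.

---

**Road map for the appendices.** Appendices A to D prove Theorems 1 to 4, in that order.

## A Proof of Theorem 1

By construction $|\mathcal Z|\le d_R$, which gives the query count. A point is dependent on any list containing it, and dependence is preserved as the list grows. So every pool point is dependent on the final list.

For a unit vector $v\in\mathbb R^{\mathcal Z}$, Hoeffding's inequality gives $\Pr(\langle v,\bar y-f^*\rangle>\Delta/4)\le e^{-n\Delta^2/8}$. The unit sphere has a $1/2$-net of size at most $5^{d_R}$. A union bound gives $\|\bar y-f^*\|_{\mathcal Z}\le\Delta/2$ with probability at least $1-\delta$.

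On this event a valid $\hat f$ exists, and $\|\hat f-f^*\|_{\mathcal Z}\le\Delta$. Hence $|\hat f(z)-f^*(z)|\le\Delta$ at every dependent $z$. Assumption 2 then gives $\hat r(z)=r(z)$. ∎

## B Proof of Theorem 2

The query bound follows from Theorem 1, whose conclusion holds at all stages with probability at least $1-\delta/2$.

### B.1 Common Tools

We use standard forms of the inequality of Freedman (1975) and of the martingale Chernoff bound.

**Lemma 1.** *Let $X_1,\dots,X_n$ be adapted, and let $\mathbb E_k$ and $\mathrm{Var}_k$ condition on the past of $X_k$. Each inequality below holds with probability at least $1-e^{-L}$.*

*(a) If $|X_k-\mathbb E_kX_k|\le B$ and $0<\lambda\le1/B$, then $\sum(X_k-\mathbb E_kX_k)\le\lambda\sum\mathrm{Var}_kX_k+L/\lambda$.*

*(b) If $0\le X_k\le B$, then $\sum X_k\le2\sum\mathbb E_kX_k+2BL$ and $\sum\mathbb E_kX_k\le2\sum X_k+2BL$.*

Given $b$, call $s$ *unexplored* at stage $h$ if $W_h[b](s)=1$. Let $\tau$ be the first stage at which a trajectory is in an unexplored state, with $\tau=H+1$ if there is none. In all applications, $\tau$ refers to $b=b^{K+1}$.

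**Lemma 2.** *$W[b]$ is monotone in $b$, and $W[cb]\le cW[b]$ for $c\ge1$. For every policy $\pi$,*
$$\mathbb E_\pi\sum_{h<\tau}b_h(z_h)+\Pr\nolimits_\pi(\tau\le H)\le W_1[b](s_1).$$

*Proof.* The first two claims follow by backward induction. For $h<\tau$ the clipping is inactive for every action, so $W_h(s_h)\ge b_h(z_h)+P_hW_{h+1}(z_h)$. Sum over $h<\tau$, take expectations, and use $W_\tau(s_\tau)=\mathbf 1\{\tau\le H\}$. ∎

**Lemma 3.** *For functions $g_1,\dots,g_{H+1}:\mathcal S\to[0,H]$, a policy $\pi$, and $\sigma\in\{\tau,H+1\}$,*
$$\mathbb E_\pi\sum_{h<\sigma}\mathbb V_hg_{h+1}(z_h)\le\mathbb E_\pi g_\sigma(s_\sigma)^2+2H\,\mathbb E_\pi\sum_{h<\sigma}\big(g_h(s_h)-P_hg_{h+1}(z_h)\big)_+.$$

*Proof.* Write $\mathbb V_hg_{h+1}=[P_h(g_{h+1}^2)-g_h^2]+[g_h^2-(P_hg_{h+1})^2]$. The first bracket telescopes in expectation. The second is at most $2H(g_h-P_hg_{h+1})_+$. ∎

### B.2 Proof for the Linear Case

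Here "with high probability" means with probability at least $1-\delta/20$. We use fewer than ten such events. Covers are in the supremum norm and are subsets of the class covered. Let
$$v_h^k(g)=\sum_{j<k}\mathbb V_hg(z_h^j).$$
The square root of $v_h^k$ is a seminorm in $g$.

#### B.2.1 Analysis of the Weighted Regression

When the stage is fixed, we drop it and write $M_k=M_h^k$ and $x_j=\phi_h^j/w_h^j(z_h^j)$. The weights are chosen so that
$$\|x_j\|_{M_k^{-1}}\le\|x_j\|_{M_j^{-1}}=1\qquad(j\le k).\tag{1}$$
Since $M_k\succeq I/d$, it follows that $\|\hat\theta_h^k[g]\|_2\le\sqrt dK\|g\|_\infty$. The same bound holds for $\tilde\theta_h^k[g]$, because $\Lambda_h^k\succeq I$.

**Lemma 4.** *Let $\mathcal G$ be a fixed class of functions $\mathcal S\to[-B,B]$ with a $B/K$-cover of size at most $e^L$, where $L\ge\iota$. With high probability, for all $h$, $k\le K+1$, $g\in\mathcal G$ and $z$,*
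$$|\phi(z)^\top\hat\theta_h^k[g]-P_hg(z)|\lesssim w_h^k(z)\Big(\sqrt{L\,v_h^k(g)}+BL\Big).$$

*Proof.* Fix $h$ and $g$. Put $\xi_j=g(s_{h+1}^j)-P_hg(z_h^j)$, $X_k=\sum_{j<k}x_j\xi_j$ and $Z_k=\|X_k\|_{M_k^{-1}}$. Then
$$M_k(\hat\theta_h^k[g]-\theta_h[g])=X_k-\theta_h[g]/d.$$
By Cauchy–Schwarz and Assumption 3, the error at $z$ is at most $w_h^k(z)(Z_k+B)$.

The Hessian of $F(y)=\cosh\|y\|_2$ is at most $F(y)I$, and $F(y+y')\le e^{\|y'\|_2}F(y)$. For $\|y'\|_2\le1$, Taylor's formula and $e^t-1-t\le t^2$ on $[0,1]$ therefore give
$$F(y+y')\le F(y)(1+\|y'\|_2^2)+\langle\nabla F(y),y'\rangle.$$
Let $0<\lambda\le1/(2B)$, and take $y=\lambda M_k^{-1/2}X_k$ and $y'=\lambda\xi_kM_k^{-1/2}x_k$. By (1), $\|y'\|_2=\lambda|\xi_k|\le1$. Given the history up to $z_h^k$, the vector $y'$ has mean zero. Also $\lambda Z_{k+1}\le\|y+y'\|_2$, because $M_{k+1}\succeq M_k$.

Hence $\cosh(\lambda Z_k)\exp(-\lambda^2v_h^k(g))$ is a non-negative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta'$,
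$$Z_k\le\lambda v_h^k(g)+\log(2/\delta')/\lambda\quad\text{for all }k.$$
Take a union bound over $h$, the cover, and $\lambda=2^{-i}/(2B)$ for $0\le i\le\lceil\log_2K\rceil$. Since $v_h^k(g)\le KB^2$, the best such $\lambda$ gives $Z_k\lesssim\sqrt{Lv_h^k(g)}+BL$ on the cover. Changing $g$ by at most $B/K$ changes $Z_k$ by at most $2B$, by (1), and changes $\sqrt{v_h^k(g)}$ by at most $B$. So the bound extends to $\mathcal G$. ∎

**Lemma 5.** *For every $h$, $\sum_{k\le K}\big(\min\{1,w_h^k(z_h^k)\}+\min\{1,u_h^k(z_h^k)\}\big)\lesssim d\iota$.*

*Proof.* We have $\det M_{k+1}=(1+w_h^k(z_h^k))\det M_k$. Since $w_h^k(z)\ge\|\phi(z)\|_2/\|M_k\|^{1/2}$, we also have $\|M_{k+1}\|\le\|M_k\|+\|M_k\|^{1/2}$, so $\|M_k\|\le k^2$. Therefore
$$\sum_k\log(1+w_h^k(z_h^k))\le d\log(d(K+1)^2).$$
In the same way, $\sum_k\log(1+u_h^k(z_h^k))=\log\det\Lambda_h\le d\log(K+1)$. Now use $\min\{1,x\}\le2\log(1+x)$. ∎

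#### B.2.2 Analysis of the Exploration Phase

**Lemma 6.** *With probability at least $1-\delta/10$, $W_1[b^{K+1}](s_1)\le\beta\gamma$, where $\gamma=CdH\iota/K$ for an absolute constant $C$.*

*Proof.* Hidden constants in this proof do not depend on $C_0$. Each $U_h^k$ with $h\le H$ has the form
$$s\mapsto\max_a\Pi_{[0,1]}\Big[\phi^\top\theta+2\beta\big(\sqrt{\phi^\top\Sigma\phi}+\phi^\top\Sigma'\phi\big)\Big],$$
with $\|\theta\|_2\le\sqrt dK$, $0\preceq\Sigma\preceq dI$ and $0\preceq\Sigma'\preceq I$. Discretizing $\theta$ at scale $1/(3K)$ and both matrices at scale $(6\beta K)^{-2}$ gives a $1/K$-cover. We apply Lemma 4 to this class, with $L\lesssim d^2\iota\log C_0$.

Let $Y_j=\sum_h\min\{1,3b_h^j(z_h^j)\}\in[0,H]$, and let $\mathcal H_{j,h}$ be the history up to $z_h^j$. Lemma 5 gives $\sum_jY_j\lesssim\beta dH\iota$. By Lemma 1(b), with high probability,
$$\sum_{j\le K}\mathbb E[Y_j\mid\mathcal H_{j,h}]\lesssim\beta dH\iota\quad\text{for every }h.\tag{2}$$
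On these two events we show that
$$|\phi^\top\hat\theta_h^k[U_{h+1}^k]-P_hU_{h+1}^k|\le b_h^k\quad\text{at every }z.\tag{3}$$

First note two consequences of (3). If it holds in episode $k$ at all stages from $h$ on, then backward induction and Lemma 2 give
$$W_h[b^k]\le U_h^k\le W_h[3b^k]\le3W_h[b^k].\tag{4}$$
If it holds at all stages of episode $j$, then $U_t^j\le\min\{1,3b_t^j\}+P_tU_{t+1}^j$ at the actions of $\pi^j$. These functions are fixed before the episode starts, so unrolling gives
$$P_hU_{h+1}^j(z_h^j)\le\mathbb E[Y_j\mid\mathcal H_{j,h}],\qquad U_1^j(s_1)\le\mathbb E[Y_j\mid\mathcal H_{j,1}].\tag{5}$$

We prove (3) by induction, forwards in $k$ and backwards in $h$. It is trivial for $h=H$. Suppose it holds for all earlier episodes and for the later stages of episode $k$. For $j<k$ we have $b^k\le b^j$, so (4) gives
$$U_{h+1}^k\le3W_{h+1}[b^k]\le3W_{h+1}[b^j]\le3U_{h+1}^j.$$
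The variance of a $[0,1]$-valued variable is at most its mean. By (5) and (2),
$$v_h^k(U_{h+1}^k)\le3\sum_{j<k}P_hU_{h+1}^j(z_h^j)\lesssim\beta dH\iota.$$
Lemma 4 now bounds the left side of (3) by a constant times
$$w_h^k\big(\sqrt{L\beta dH\iota}+L\big)\lesssim\beta w_h^k\sqrt{(\log C_0)/C_0}.$$
For large $C_0$ this proves (3).

Finally, (4), (5) and (2) give $KW_1[b^{K+1}](s_1)\le\sum_kU_1^k(s_1)\lesssim\beta dH\iota$. ∎

By Lemma 2, every policy $\pi$ then satisfies
$$\mathbb E_\pi\sum_{h<\tau}(w_h+u_h)(z_h)\le\gamma,\qquad\Pr\nolimits_\pi(\tau\le H)\le\beta\gamma.\tag{6}$$

#### B.2.3 Analysis of the Planning Error

Algorithm 4 evaluates $V_{h+1}$ only at the states $s_{h+1}^k$. By Theorem 1, $\hat r_{h+1}$ is correct at those states for all actions. By backward induction, the algorithm computes the same vectors $\bar\theta_h$ as it would with the true reward.

For the rest of the linear case, $Q_h$ and $V_h$ denote the functions computed with the true reward. Then $V_h$ lies in the fixed class
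$$\mathcal V_h=\Big\{s\mapsto\max_a\big(r_h(s,a)+\Pi_{[0,H-h]}[\phi(s,a)^\top\theta]\big):\ \|\theta\|_2\le\sqrt dHK\Big\},$$
which has an $H/K$-cover of size $e^{O(d\iota)}$. Put $\mathcal V_{H+1}=\{0\}$ and $v_h^*=v_h(V_{h+1}^*)$.

**Lemma 7.** *With probability at least $1-6\delta/20$, the following hold for all $h$ and $V\in\mathcal V_{h+1}$, where $G=V-V_{h+1}^*$.*

*(a) $\|\tilde\theta_h[V]-\theta_h[V]\|_{\Lambda_h}\lesssim H\sqrt{d\iota}$.*

*(b) $|\phi^\top\hat\theta_h[V]-P_hV|\lesssim w_h\big(\sqrt{\iota v_h^*}+\sqrt{d\iota\,v_h(G)}+Hd\iota\big)$.*

*(c) $R_h[V]\lesssim v_h(V)+H^2d\iota$ and $v_h(V)\lesssim R_h[V]+H^2d\iota$.*

*(d) $v_h(G)\lesssim H\sum_k\mathbb E_{\pi^k}|G(s_{h+1})|+H^2d\iota$.*

*(e) $\sum_hv_h^*\lesssim KH^2$.*

*Proof.* Let $\xi_k=V(s_{h+1}^k)-P_hV(z_h^k)$. In (a), (c) and (d) we take a union bound over $h$ and the cover, with $L=O(d\iota)$.

(a) For fixed $V$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives
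$$\Big\|\sum_k\phi_h^k\xi_k\Big\|^2_{\Lambda_h^{-1}}\le H^2(\log\det\Lambda_h+2L)$$
with probability at least $1-e^{-L}$. Passing from the cover to the class changes this norm by at most $2H$. The ridge bias is at most $\|\theta_h[V]\|_2\le H\sqrt d$.

(b) The estimator is linear in its target. Apply Lemma 4 to $\{V_h^*\}_h$ with $L=\iota$, and to $\bigcup_h(\mathcal V_h-V_h^*)$ with $L=O(d\iota)$.

(c) By Lemma 1(b), on the cover each of $\sum_k\xi_k^2$ and $v_h(V)$ is at most twice the other plus $2H^2L$. Passing to the class changes their square roots by at most $2H$. By the triangle inequality, $\sqrt{R_h[V]}$ and $(\sum_k\xi_k^2)^{1/2}$ differ by at most the left side of (a).

(d) We have $v_h(G)\le H\sum_kP_h|G|(z_h^k)$. Given the earlier episodes, $P_h|G|(z_h^k)\in[0,H]$ has mean $\mathbb E_{\pi^k}|G(s_{h+1})|$. Apply Lemma 1(b). Passing to the class changes both sums by at most $H$.

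(e) The terms $V_h^*(s_h)-P_hV_{h+1}^*(z_h)$ are non-negative, and under any policy their expected sum is $V_1^*(s_1)\le H$. By Lemma 3, $\sum_h\mathbb V_hV_{h+1}^*(z_h^k)\in[0,H^3]$ has conditional mean at most $2H^2$. Apply Lemma 1(b) and use $K\ge H\iota$. ∎

Define the Bellman errors $e_h=|Q_h-r_h-P_hV_{h+1}|$ and
$$\mathcal E=\max_\pi\mathbb E_\pi\Big[\sum_{h<\tau}e_h(z_h)+H\,\mathbf 1\{\tau\le H\}\Big].$$
Since $P_hV_{h+1}\in[0,H-h]$, we have $e_h\le|\phi^\top\bar\theta_h-P_hV_{h+1}|$.

**Lemma 8.** *For all $\pi$ and $h$, $\mathbb E_\pi|V_h(s_h)-V_h^*(s_h)|\le\mathcal E$. On the events of Lemmas 6 and 7, $\mathcal E\le\varepsilon/4$.*

*Proof.* Let $J_{H+1}=0$. Let $J_h=H$ at unexplored states and $J_h=\max_a(e_h+P_hJ_{h+1})$ elsewhere. Dynamic programming gives $J_1(s_1)=\mathcal E$, and backward induction gives $|V_h-V_h^*|\le\min\{H,J_h\}$. Under any policy, $J_{h\wedge\tau}(s_{h\wedge\tau})$ is a supermartingale that dominates $\min\{H,J_h(s_h)\}$. This proves the first claim.

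Together with Lemma 7(d), it gives
$$v_h(V_{h+1}-V_{h+1}^*)\lesssim HK\mathcal E+H^2d\iota.\tag{7}$$
If stage $h$ is not noisy, Lemma 7(c) and (7) give $v_h^*\lesssim KH^{3/2}+HK\mathcal E+H^2d\iota$. Lemma 7(b) then yields
$$e_h\lesssim w_h\big(H^{3/4}\sqrt{K\iota}+\sqrt{dHK\iota\,\mathcal E}+Hd\iota\big).$$
If stage $h$ is noisy, Lemma 7(a) gives $e_h\lesssim H\sqrt{d\iota\,u_h}$.

Let $m$ be the number of noisy stages. By (6), and Cauchy–Schwarz over the noisy stages,
$$\mathcal E\lesssim H\sqrt{d\iota\,m\gamma}+\gamma\big(H^{3/4}\sqrt{K\iota}+\sqrt{dHK\iota\,\mathcal E}+Hd\iota\big)+H\beta\gamma.$$
By the AM–GM inequality, the term containing $\sqrt{\mathcal E}$ can be replaced by $\gamma^2dHK\iota\lesssim d^3H^3\iota^3/K$. Substituting $\gamma$, $\beta$ and the bound on $K$, we get
$$\mathcal E\lesssim\frac{dH^{3/2}\iota^{3/2}(\sqrt m+H^{1/4})}{\sqrt K}+\frac{d^4H^3\iota^3}{K}\lesssim\frac{\varepsilon}{\sqrt{C_1}}\Big(1+\frac{\sqrt m}{H^{1/4}}\Big).\tag{8}$$

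It remains to bound $m$. Using $m\le H$ and $\varepsilon\le1$ in (8) gives $\mathcal E\lesssim H^{1/4}/\sqrt{C_1}$. The right side of (7) is therefore $O(KH^{3/2}/\sqrt{C_1})$. At a noisy stage, Lemma 7(c) now gives
$$KH^{3/2}<R_h[V_{h+1}]\lesssim v_h^*+KH^{3/2}/\sqrt{C_1}.$$
For large $C_1$ this forces $v_h^*\gtrsim KH^{3/2}$. By Lemma 7(e), $m\lesssim\sqrt H$. A second use of (8) gives $\mathcal E\le\varepsilon/4$. ∎

#### B.2.4 Analysis of the Reward Error

Let $g_h^k(s)=1$ if some pair $(s,a)$ is independent of the points that Algorithm 1 selects at stage $h$ from the first $k-1$ episodes. Let $g_h^k(s)=0$ otherwise. Then $g_h=g_h^{K+1}\le g_h^k$. By Theorem 1, $|\hat r_h(s,a)-r_h(s,a)|\le g_h(s)$.

**Lemma 9.** *With high probability, (6) implies that $\mathbb E_\pi\sum_{h<\tau}g_h(s_h)\lesssim(d_R+\iota)\gamma$ for every $\pi$.*

*Proof.* Fix $h<H$. The function $g_{h+1}^k$ is determined before episode $k$. Whenever $g_{h+1}^k(s_{h+1}^k)=1$, a point from episode $k$ is selected, so this happens at most $d_R$ times. By Lemma 1(b),
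$$\sum_kP_hg_{h+1}(z_h^k)\le\sum_kP_hg_{h+1}^k(z_h^k)\le2d_R+2\iota.$$
The vector $\theta=\theta_h[g_{h+1}]$ satisfies $M_h\theta=\theta/d+\sum_kx_k\,P_hg_{h+1}(z_h^k)$, where $M_h=M_h^{K+1}$. By (1), $\|\theta\|_{M_h}\le1+2d_R+2\iota$. Hence $P_hg_{h+1}\lesssim(d_R+\iota)w_h$ everywhere.

Since $g_1(s_1)=0$ and $\{h+1<\tau\}\subseteq\{h<\tau\}$, the claim follows from (6). ∎

**Proof of Theorem 2(i).** The policy $\hat\pi$ is greedy for a function within $g_h(s)$ of $Q_h(s,\cdot)$. So $Q_h(s,\hat\pi_h(s))\ge V_h(s)-2g_h(s)$. At the actions of $\hat\pi$ this gives
$$V_h-V_h^{\hat\pi}\le2g_h+e_h+P_h(V_{h+1}-V_{h+1}^{\hat\pi}).$$
Unroll this until time $\tau$, where the difference is at most $H\,\mathbf 1\{\tau\le H\}$. Lemma 9 gives
$$V_1(s_1)-V_1^{\hat\pi}(s_1)\le\mathcal E+O((d_R+\iota)\gamma).$$
Lemma 8 gives $V_1^*(s_1)-V_1(s_1)\le\mathcal E\le\varepsilon/4$. By the choice of $K$, the total loss is at most $\varepsilon$. The failure probabilities sum to at most $\delta$. ∎

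### B.3 Proof for the Tabular Case

#### B.3.1 Analysis of the Exploration Phase

Let $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. By Jin et al. (2018, Section 4 and Lemma 4.1), for $n,i\ge1$,
$$\sum_{i\le n}\alpha_n^i=1,\qquad\max_{i\le n}\alpha_n^i\le\frac{2H}n,\qquad\sum_{n\ge i}\alpha_n^i=1+\frac1H.\tag{9}$$
If $(h,z)$ was visited in episodes $k_1<\dots<k_n$ before episode $k$, then
$$\bar Q_h^k(z)=\sum_{i\le n}\alpha_n^iU_{h+1}^{k_i}(s_{h+1}^{k_i}).\tag{10}$$

**Lemma 10.** *With probability at least $1-\delta/20$, $W_1[b^{K+1}](s_1)\le\beta\gamma$, where $\gamma=11SAH\iota/K$.*

*Proof.* Write $W^k=W[b^k]$. These functions decrease in $k$, and $W^k$ is determined before episode $k$. Let $\psi(x)=x+x^2$, which is increasing and $3$-Lipschitz on $[0,1]$.

Fix $h$, $z$ and $1\le n\le K$. Let $X_i=W_{h+1}^{k_i}(s_{h+1}^{k_i})$. Let $\bar X_i$ and $\sigma_i^2$ be its conditional mean and variance just before the transition. Then $\psi(X_i)$ has conditional mean $\psi(\bar X_i)+\sigma_i^2$ and conditional variance at most $9\sigma_i^2$.

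Apply Lemma 1(a) to $-\alpha_n^i\psi(X_i)$ with $\lambda=n/(18H)$ and $L=\iota$, setting the terms of visits that never occur to zero. By (9), $9\lambda(\alpha_n^i)^2\le\alpha_n^i$. The variance terms therefore cancel, and if the $n$-th visit occurs,
$$\sum_{i\le n}\alpha_n^i\psi(X_i)\ge\sum_{i\le n}\alpha_n^i\psi(\bar X_i)-\frac{18H\iota}n.\tag{11}$$
This holds for all $h,z,n$ with probability at least $1-\delta/20$.

We claim that $U_h^k\ge\psi(W_h^k)$ for all $k$, by backward induction on $h$. Suppose $n=n_h^k(z)\ge1$. Then $\bar X_i\ge P_hW_{h+1}^k(z)$ and $18H\iota/n\le b_h^k(z)$. By (10), (11) and the induction hypothesis, at $z$ we have
$$\bar Q_h^k+4b_h^k\ge\psi(P_hW_{h+1}^k)+3b_h^k\ge\psi\big(\min\{1,\ b_h^k+P_hW_{h+1}^k\}\big).$$
The right side is at most $2$. If $n=0$, the left side exceeds $2$. Clipping at $2$ and maximizing over actions proves the claim.

Let $\Sigma_h=\sum_kU_h^k(s_h^k)$. Since $\pi^k$ is greedy, (10) and the last identity in (9) give
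$$\Sigma_h\le\sum_k(\bar Q_h^k+4b_h^k)(z_h^k)\le\Big(1+\frac1H\Big)\Sigma_{h+1}+4\beta SA(1+\log K).$$
So $KW_1^{K+1}(s_1)\le\Sigma_1\le4eH\beta SA\iota\le K\beta\gamma$. ∎

#### B.3.2 Good Events for the Replay

Let $n_h'(z)$ be the replay counts, and let $p_h(z)=\sum_k\Pr_{\pi^k}(z_h=z)$. Apply Lemma 1(b) to each of the two passes. With probability at least $1-\delta/10$, for all $h$ and $z$,
$$n_h\le2p_h+2\iota\le4n_h'+6\iota.$$
Hence $n_h'\ge m_h$, and the replay supplies enough samples.

For $h<\tau$ we have $b_h(z_h)<1$, so $n_h(z_h)+1>36H\iota$. This implies $m_h(z_h)\ge(n_h(z_h)+1)/16$. Lemmas 2 and 10 then give
$$\bar\Gamma:=\mathbb E_{\pi^*}\sum_{h<\tau}\Gamma_h(z_h)\le\frac{16\iota\gamma}\eta,\qquad\Pr\nolimits_{\pi^*}(\tau\le H)\le\beta\gamma.\tag{12}$$

Condition on the first pass, which fixes every $m_h(z)$. Generate the replay by drawing in advance an i.i.d. sequence from each $P_h(\cdot|z)$ and using it in order. Define $\hat P_h(\cdot|z)$ from the first $m_h(z)$ entries, and consider the planner run on $\hat P$ with the true reward.

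The actual planner uses $\hat r_h$ only at pairs in the pool. So the two runs coincide on the event above and that of Theorem 1. In the run with the true reward, $V_{h+1}$ is independent of $\hat P_h$. By Lemma 1(a), with probability at least $1-\delta/10$,
$$|(\hat P_h-P_h)V_{h+1}|\le\eta\mathbb V_hV_{h+1}+\Gamma_h\quad\text{wherever }m_h>0.$$
Consequently,
$$Q_h\le r_h+P_hV_{h+1}+\eta\mathbb V_hV_{h+1}\quad\text{everywhere},\tag{13}$$
$$Q_h\ge r_h+P_hV_{h+1}-\eta\mathbb V_hV_{h+1}-2\Gamma_h\quad\text{wherever }m_h>0.\tag{14}$$

#### B.3.3 Analysis of the Planning Error

**Proof of Theorem 2(ii).** Note that $V_h\in[0,H]$ and $\eta\le1/(4H)$.

Let $T=\mathbb E_{\hat\pi}\sum_h\mathbb V_hV_{h+1}(z_h)$. Lemma 3 and (13) give $T\le2H(H+\eta T)$, so $T\le4H^2$. Unrolling (13) along $\hat\pi$ gives
$$V_1(s_1)-V_1^{\hat\pi}(s_1)\le\eta T\le4\eta H^2.$$

Let $T^*=\mathbb E_{\pi^*}\sum_{h<\tau}\mathbb V_hV_{h+1}(z_h)$. Apply Lemma 3 to $g_h=H-V_h$ and use (14). This gives $T^*\le H^2+2H(\eta T^*+2\bar\Gamma)$, so $T^*\le2H^2+8H\bar\Gamma$. Unrolling (14) along $\pi^*$ until time $\tau$ gives
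$$V_1^*(s_1)-V_1(s_1)\le\eta T^*+2\bar\Gamma+H\beta\gamma\le2\eta H^2+4\bar\Gamma+H\beta\gamma.$$

Add the two bounds and use (12):
$$V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le\frac\varepsilon2+\frac{768H^2\iota\gamma}{\varepsilon}+36H^2\iota\gamma.$$
This is at most $\varepsilon$ by the choice of $K$. The failure probabilities sum to less than $\delta$. ∎

## C Proof of Theorem 3

The actions range over a hypercube, as is usual in lower bounds for linear models (e.g., Zhou et al., 2021). The new ingredient is the way the tasks share stages.

### C.1 The Construction

By Bertrand's postulate there is a prime $q$ with $\frac12(H/4)^{1/4}<q\le(H/4)^{1/4}$. In particular $q>8$. Set
$$p=\lfloor d/4\rfloor,\qquad\zeta=\frac{128\varepsilon}{Hq^3}\le\frac1{2q^3}.$$
Consider the $q^2$ points of $\mathbb F_q^2$ and its $q^2$ non-vertical lines. Each line has $q$ points, each point lies on $q$ lines, and two distinct lines share at most one point. For lines $\ell$ and $j$, let
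$$\rho_{\ell j}=\begin{cases}q^{-3},&\ell=j,\\ q^{-2}/8,&\ell\ne j.\end{cases}$$
Then $\zeta\le\rho_{\ell j}/2$ in both cases.

An episode starts with $q^2$ rounds. A round consists of an opening step, one step for each point in a fixed order, and a closing step. There remain $B=H-q^2(q^2+2)\ge H/2$ final steps.

The unknown parameter $\theta$ consists of a vector $\theta_{t,e,j}\in\{\pm1\}^p$ for each round $t$, point $e$ and line $j\ni e$. The states are *idle* (the initial state) and, for each line $j$, a *line state* $j$, two *tickets* $(j,\pm)$ and a *prize* $j$. Each state also records the stage. An action consists of a line, a bit and a vector $a\in\{\pm1\}^p$.

During the rounds the transitions are as follows.

- At an opening step, the idle state moves to the line state chosen by the agent.
- In round $t$, at the step of a point $e\in\ell$, line state $\ell$ moves to ticket $(j,\pm)$ with probability
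$$\rho_{\ell j}\pm\zeta\langle a,\theta_{t,e,j}\rangle/p,\tag{15}$$
for each line $j\ni e$. Otherwise it stays.
- At a closing step, a line state moves to idle.
- Ticket $(j,+)$ moves to prize $j$ or to idle, as the agent's bit dictates. Ticket $(j,-)$ moves to idle.

In all other cases, including the final $B$ steps, the state stays. The total probability in (15) is
$$\kappa=\frac2{q^3}+\frac{q-1}{4q^2}\le\frac1{4q},$$
whatever $a$ and $\theta$ are. Task $j$ pays $1$ in prize $j$ at each of the final $B$ steps, and $0$ otherwise. There are $q^2\le\sqrt H$ tasks.

**Linearity.** Use one coordinate for each of the $4q^2+1$ states above. The corresponding coordinate of $\mu_h$ is the point mass on that state at stage $h+1$. Use $2p$ further coordinates $(i,\sigma)\in[p]\times\{\pm1\}$. At step $(t,e)$, coordinate $(i,\sigma)$ of $\mu_h$ is the law of the ticket $(j,\sigma\theta_{t,e,j,i})$ for a uniformly random line $j\ni e$. At other steps it is the point mass on idle.

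Deterministic moves have unit vectors as features. For the move (15), the feature vector has weight $2q\zeta/p$ on each $(i,a_i)$, weight $\rho_{\ell j}-\zeta$ on each ticket $(j,\pm)$ with $j\ni e$, and weight $1-\kappa$ on $\ell$. This reproduces (15).

Every feature vector is a probability vector, and every coordinate of $\mu_h$ in use is a probability distribution. We have used $4q^2+1+2p\le d$ coordinates, and we pad with zeros. So Assumption 3 holds with non-negative $\phi$ and $\mu_h$. In the final steps, the reward of task $j$ is the coordinate of $\phi$ for prize $j$, so it is linear.

### C.2 A Good Policy Estimates the Parameter

Fix a task $j$ and a policy $\pi$. For $e\in j$, let $a_{t,e}$ be the vector that $\pi$ prescribes in line state $j$ at step $(t,e)$. Let $\chi_t$ be the fraction of the $qp$ pairs $(e,i)$ with $a_{t,e,i}\ne\theta_{t,e,j,i}$. Let $\chi$ be the average of $\chi_t$ over the rounds.

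Let $\omega_t$ be the probability that $\pi$ draws $(j,+)$ in round $t$, given that it opens the round idle. Choosing line $j$ and playing $\theta_{t,e,j}$ achieves
$$\omega^*=(q^{-3}+\zeta)\sum_{i=0}^{q-1}(1-\kappa)^i\in\Big[\frac3{4q^2},\frac3{2q^2}\Big],$$
because $(1-\kappa)^i\ge3/4$ for $i\le q$. There are two cases.

- If $\pi$ chooses line $j$ in round $t$, then $\omega^*-\omega_t\ge\frac34\cdot2\zeta q\chi_t$.
- Otherwise its line meets $j$ at most once. Then $\omega_t\le\frac1{8q^2}+\zeta\le\frac3{16q^2}$, so $\omega^*-\omega_t\ge\frac9{16q^2}\ge q\zeta$.

In both cases $\omega^*-\omega_t\ge q\zeta\chi_t$.

Every round opens in the idle state or in a prize. So $\pi$ reaches prize $j$ with probability at most $1-\prod_t(1-\omega_t)$, while $1-(1-\omega^*)^{q^2}$ is achievable. Since $(1-\omega^*)^{q^2}\ge1/8$,
$$V_1^*(s_1)-V_1^\pi(s_1)\ge B(1-\omega^*)^{q^2-1}\sum_t(\omega^*-\omega_t)\ge\frac{Hq^3\zeta\chi}{16}=8\varepsilon\chi.$$
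An $\varepsilon$-optimal policy therefore has $\chi\le1/8$. The output of the algorithm thus satisfies $\mathbb E\chi\le1/8+1/4=3/8$, for every $\theta$ and $j$.

### C.3 The Information in the Data

Let $\mathbb P_\theta$ be the law of the exploration data. It does not depend on the task. For a coordinate $c=(t,e,j,i)$, let $\theta^c$ be $\theta$ with that coordinate flipped.

The output for task $j$ provides a guess of coordinate $c$. Averaged over uniform $\theta$ and $c$, this guess is wrong with probability at most $3/8$. For any guess, the mean of its error probabilities under $\theta$ and $\theta^c$ is at least $\frac12(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^c}))$. So the average total variation distance is at least $1/4$. By the inequalities of Pinsker and Jensen,
$$\mathbb E_{\theta,c}\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^c})\ge1/8.\tag{16}$$

Flipping $c$ changes only the transitions at step $(t,e)$ from line states $\ell\ni e$. It changes two probabilities by $2\zeta/p$ each, and both are at least $\rho_{\ell j}/2$. The KL divergence of one such transition is at most its chi-square divergence, which is at most $16\zeta^2/(p^2\rho_{\ell j})$.

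Let $N_{t,\ell}$ be the number of episodes that enter line $\ell$ in round $t$, so that $\sum_\ell N_{t,\ell}\le K$. For $e\in\ell$,
$$\sum_{j\ni e}\rho_{\ell j}^{-1}=q^3+8q^2(q-1)\le9q^3.$$
Fix $\theta$, $t$ and $i$, and average over the $q^3$ incident pairs $(e,j)$. The chain rule gives
$$\frac1{q^3}\sum_{(e,j)}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^c})\le\frac{16\zeta^2}{p^2q^3}\sum_\ell\mathbb E_\theta[N_{t,\ell}]\sum_{e\in\ell}\sum_{j\ni e}\frac1{\rho_{\ell j}}\le\frac{144\,qK\zeta^2}{p^2}.$$
Comparing with (16), we conclude that
$$K\ge\frac{p^2}{1152\,q\zeta^2}\gtrsim\frac{d^2H^2q^5}{\varepsilon^2}\gtrsim\frac{d^2H^{13/4}}{\varepsilon^2}.\qquad∎$$

## D Proof of Theorem 4

**The class.** Let $\mathcal A$ consist of $N=\lceil e^{p/20}\rceil$ unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $N^2e^{-p/8}<1$. For $\|\theta\|_2\le1$ define
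$$f_\theta(a)=\tfrac12+5\Delta\big(\langle a,\theta\rangle-\tfrac34\big)\in\big[\tfrac14,\tfrac34\big].$$
Let $\mathcal F=\{f_\theta:\theta\in\mathcal A\}$. Each member has margin at least $5\Delta/4$, and its reward is $\mathbf 1\{a=\theta\}$.

Suppose each of $a_1,\dots,a_m$ is independent of its predecessors. For each $k$ there is then a vector $v$ with $\|v\|_2\le2$ and
$$\sum_{i<k}\langle a_i,v\rangle^2\le\frac1{25}<\langle a_k,v\rangle^2.$$
With $\Sigma_k=I/100+\sum_{i<k}a_ia_i^\top$, we get $\|v\|_{\Sigma_k}^2\le2/25$, and hence $\|a_k\|^2_{\Sigma_k^{-1}}\ge1/2$. Comparing determinants gives $(3/2)^m\le(1+100m/p)^p$. So $d_R=O(p)$.

**Information needed.** Draw $\theta_1,\dots,\theta_H$ independently and uniformly from $\mathcal A$, and set $f_h^*=f_{\theta_h}$. An $H/2$-optimal policy plays $\theta_h$ at half of the stages or more. So $\sum_h\Pr(\hat\pi_h=\theta_h)\ge3H/8$. By independence and Fano's inequality,
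$$I(\theta;\hat\pi)\ge\sum_hI(\theta_h;\hat\pi_h)\ge H\big(\tfrac38\log N-\log2\big)\gtrsim Hp.$$

**Information available.** Fix the random seed of the algorithm, so that each query is a function of the earlier answers. Pad the run to exactly $n$ queries.

The negative log-likelihood of one answer is a convex function of $\theta$ on the product of $H$ unit balls. Its gradient has norm at most $20\Delta$. For convex losses with gradients bounded by $G$, on a convex set within distance $D$ of the starting point, projected online gradient descent with step size $D/(G\sqrt n)$ has regret at most $DG\sqrt n$ on every sequence (Zinkevich, 2003). Here $D=\sqrt H$ and $G=20\Delta$.

The successive predictions of gradient descent define a law $\mathbb Q$ on answer sequences that does not depend on $\theta$. Let $\mathbb P_\theta$ be the true law of the answers. The regret bound says that
$$\log\frac{\mathbb P_\theta(y)}{\mathbb Q(y)}\le20\Delta\sqrt{Hn}\quad\text{for all }\theta\text{ and }y.$$
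The mutual information between $\theta$ and the answers is at most $\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)$. Averaging over the seed and using data processing gives $I(\theta;\hat\pi)\le20\Delta\sqrt{Hn}$.

The two bounds together give $n\gtrsim Hp^2/\Delta^2$. ∎
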